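# Minimax rates for the common principal directions of sub-Gaussian functional data with outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a functional common principal components model, $k$ covariance operators share their eigenfunctions. We study how accurately one of these directions, possibly of high order, can be recovered from $n$ curves per population when a fraction $\varepsilon$ of the curves is arbitrary. Let $\lambda_l\in\mathbb R^k$ collect the eigenvalues attached to the $l$-th direction and put $\theta_{j,l}=|\lambda_j||\lambda_l|/|\lambda_j-\lambda_l|^2$. For fixed $k$ and sub-Gaussian populations, the minimax error for the $j$-th direction is of order

$$\min\Big\{1,\ \Big(\frac1n\sum_{l\ne j}\theta_{j,l}\Big)^{1/2}+\varepsilon\log(1/\varepsilon)\,\max_{l\ne j}\theta_{j,l}^{1/2}\Big\}.$$

We assume that the populations have comparable variances along each direction, that the rank of $|\lambda_j|$ is at most a small multiple of $n$, and that $\max_l\theta_{j,l}$ is bounded below. No common ordering, decay rate or minimal eigengap is imposed. The estimator uses $\varepsilon$ and a window around $\lambda_j$, and it involves an exhaustive search when $\varepsilon>0$. For polynomially decaying eigenvalues with independent uniform factors, outliers limit the order of the estimable directions to $(\varepsilon\log(1/\varepsilon))^{-k}$, so the exponent improves with every added population.

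**Key Words:** Adversarial contamination; Functional common principal component model; Minimax rate; Resolvent; Robust estimation

**AMS Subject Classification:** 62H25, 62G35, 62C20, 62R10

## 1 Introduction

Flury (1984) proposed to describe $k$ related populations by covariance matrices with the same eigenvectors and unrestricted eigenvalues. The functional version of this model, denoted FCPC, was studied by Benko *et al.* (2009) and Boente *et al.* (2010). Bali and Boente (2017) combined the projection-pursuit methods of Boente *et al.* (2006) and Bali *et al.* (2011) to obtain robust estimators for it. They work with eigenvalues ordered alike in all populations and prove consistency for a fixed number of directions. Their simulations show that resistance to outliers deteriorates when eigenvalues are close, and they leave the quantification of this effect open.

Behind that work lies the question of what the common structure is worth. One would like to know which directions can be recovered from contaminated samples, at what accuracy, and how the answer changes with the number of populations.

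The available theory answers parts of this question. In fixed dimension and without outliers, Flury (1986) and Hallin *et al.* (2014) obtain efficient estimators. For one uncontaminated functional population, Wahl (2022) proves lower bounds for arbitrary eigenvalues. The upper bounds of Wahl (2019) and Jirak and Wahl (2023) match them for polynomial and exponential decay, but require a weighted version of the sampling error to be small in operator norm. Robust covariance estimators, such as those of Chen *et al.* (2018) and Minasyan and Zhivotovskiy (2023), yield eigenfunction bounds once their operator norm error is below the eigengap. He and Kressner (2024) bound the off-diagonal residual in joint diagonalization. Agterberg (2026) and Liu and Weng (2026) estimate low-dimensional subspaces from several sources.

In this paper we find the minimax rate for an individual common direction, jointly in the sample size, the contamination level and the eigenvalues. We consider a fixed number of sub-Gaussian populations with comparable spectra. We exclude only directions whose rank exceeds a small multiple of $n$ and directions whose variances differ from all the others by an unbounded factor. The rate has two terms. The first is Flury's asymptotic error, which turns out to be attainable, up to a constant, as soon as it is small. The second measures the effect of outliers and depends on a single neighbouring direction. The result holds even when the sampling error in operator norm is far larger than the distance to that neighbour. As far as we know, it is new even for $k=1$.

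Our method borrows several ideas. The $k$ operators are combined through anticommuting matrices, as in the spectral localizer of Loring (2015). The observations receive complex weights that cancel the bias of the resolvent. Complex noise was used to remove bias by Stefanski (1989), and Chen *et al.* (2021) exploit a related advantage of asymmetric perturbations. The proofs adapt the barrier method of Batson *et al.* (2012) and Srivastava and Vershynin (2013), and treat the resolvent as a martingale, as in von Soosten and Warzel (2019). Stability under deletions is turned into robustness by the resilience argument of Steinhardt *et al.* (2018). De Tomasi and Khaymovich (2022) observed, in a random matrix model, that eigenvectors tolerate more noise when the spectrum fills a planar region. That effect is related to our case $k=2$.

Section 2 introduces the model and Section 3 defines the estimators. The minimax rates are stated in Section 4. In Section 5 we use them to determine how many directions can be estimated under polynomial decay. Section 6 contains final comments. Preliminary results are given in Appendix A and the proofs in Appendix B.

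## 2 Preliminaries

### 2.1 The model: notation and definitions

Let $\mathcal H$ be a real separable Hilbert space of dimension at least two. We write $uu^{\mathrm T}$ for the operator $w\mapsto\langle u,w\rangle u$ and $|\cdot|$ for the Euclidean norm. For $1\le i\le k$, let $X_{i,1},\dots,X_{i,n}$ be i.i.d. centered elements of $\mathcal H$, independent across populations, with trace class covariance operator

$$\Gamma_i=\sum_l\lambda_{i,l}\,\phi_l\phi_l^{\mathrm T},\qquad\lambda_{i,l}>0,$$

where $\{\phi_l\}$ is an unknown orthonormal basis. We call $\lambda_l=(\lambda_{1,l},\dots,\lambda_{k,l})$ the *profile* of $\phi_l$. The profiles are assumed distinct, so that each direction is identified up to sign. Errors between unit vectors are measured by the sine distance $\mathsf d(\alpha,\beta)=(1-\langle\alpha,\beta\rangle^2)^{1/2}$.

After seeing the data, an adversary replaces at most $\varepsilon n$ observations of each sample by arbitrary elements of $\mathcal H$. Here $0\le\varepsilon\le1/4$ and $\varepsilon n$ is an integer. We put

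$$N=kn,\qquad m=k\varepsilon n,\qquad\bar\varepsilon=\varepsilon\log(1/\varepsilon),\qquad\eta=n^{-1/2}+\bar\varepsilon,$$

with $\bar\varepsilon=0$ if $\varepsilon=0$. We will use the following assumptions.

**A1.** $\mathbb E\exp\langle\alpha,X_{i,1}\rangle\le\exp(K\langle\alpha,\Gamma_i\alpha\rangle/2)$ for all $\alpha\in\mathcal H$ and all $i$.

**A2.** $\lambda_{i,l}\ge|\lambda_l|/\kappa$ for all $i$ and $l$.

Assumption **A1** does not require independent scores. It is preserved by the differences $(X_{i,2t}-X_{i,2t-1})/\sqrt2$, so unknown means can be removed at the price of halving $n$ and doubling $\varepsilon$. Assumption **A2** is used only for lower bounds.

### 2.2 Separation of the profiles

For nonzero $\nu\ne\lambda$ in $\mathbb R^k$, let $\theta(\nu,\lambda)=|\nu||\lambda|/|\nu-\lambda|^2$. Define

$$\Theta(\nu)=\sum_{l:\lambda_l\ne\nu}\theta(\nu,\lambda_l),\qquad\theta^*(\nu)=\max_{l:\lambda_l\ne\nu}\theta(\nu,\lambda_l),$$

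$$g(\nu)=\min\Big\{|\nu|,\inf_{l:\lambda_l\ne\nu}|\lambda_l-\nu|\Big\},\qquad r(\nu)=\#\{l:|\lambda_l|\ge|\nu|\}.$$

At $\nu=\lambda_j$ we write $\Theta_j$, $\theta_j^*$, $g_j$ and $r_j$, and we put $\theta_{j,l}=\theta(\lambda_j,\lambda_l)$.

For Gaussian samples, the Fisher information for a rotation in the plane of $\phi_j$ and $\phi_l$ is

$$I_{j,l}=n\sum_{i=1}^k\frac{(\lambda_{i,j}-\lambda_{i,l})^2}{\lambda_{i,j}\lambda_{i,l}},\qquad\text{and under A2,}\qquad\frac n{\theta_{j,l}}\le I_{j,l}\le\frac{\kappa^2n}{\theta_{j,l}}.\tag{1}$$

Thus $\Theta_j/n$ is comparable to $\sum_{l\ne j}I_{j,l}^{-1}$, which in fixed dimension is the asymptotic squared error of Flury's maximum likelihood estimator.

## 3 The estimators

### 3.1 Raw estimators

Let $\gamma_1,\dots,\gamma_k$ be real symmetric $q\times q$ matrices with $\gamma_i^2=I$ and $\gamma_i\gamma_{i'}=-\gamma_{i'}\gamma_i$ for $i\ne i'$. We take $q=2^k$ and

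$$\gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(k-i)}.$$

Then $\gamma(x)=\sum_ix_i\gamma_i$ satisfies $\gamma(x)^2=|x|^2I$ for $x\in\mathbb R^k$. On the complex Hilbert space $\mathcal K=\mathcal H\otimes\mathbb C^q$ consider

$$L(\mu)=\sum_{i=1}^k(\Gamma_i-\mu_iI)\otimes\gamma_i,\qquad\mu\in\mathbb R^k.$$

This operator acts on $\phi_l\otimes\mathbb C^q$ as $\gamma(\lambda_l-\mu)$. Hence the kernel of $L(\lambda_j)$ is $\phi_j\otimes\mathbb C^q$.

Independently of the data, draw i.i.d. multipliers $\zeta_{i,t}$ distributed as $\zeta=2e^{\sqrt{-1}\,\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. They satisfy

$$|\zeta|=2,\qquad\mathbb E\zeta=1,\qquad\mathbb E\zeta^p=0\quad\text{for all integers }p\ge2.\tag{2}$$

The adversary may see the multipliers. For a set $D$ of observations to be deleted, let

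$$\widehat L_D(\mu)=\sum_{i=1}^k\Big(\frac1n\sum_{t:(i,t)\notin D}\zeta_{i,t}X_{i,t}X_{i,t}^{\mathrm T}-\mu_iI\Big)\otimes\gamma_i.$$

When the populations order their eigenvalues differently, a direction is naturally named by the location of its profile. Given a compact *window* $W\subset\mathbb R^k$, define

$$s_D(W)=\min_{\mu\in W}\ \min_{\|\psi\|=1}\|\widehat L_D(\mu)\psi\|,$$

and let $\psi_D$ be a minimizing vector. The raw estimator is

$$\widehat\phi_D=\underset{\alpha\in\mathcal H,\ \|\alpha\|=1}{\operatorname{argmax}}\ \|(\alpha\alpha^{\mathrm T}\otimes I)\psi_D\|.$$

Both problems reduce to finite dimension, since $\widehat L_D(\mu)$ equals $-I\otimes\gamma(\mu)$ off the span of the data. Our bounds hold however ties are broken.

### 3.2 Robust estimators

We select a set of deletions after which further deletions matter least:

$$\widehat D=\underset{|D|\le m}{\operatorname{argmin}}\ \max_{D'\supset D,\ |D'|\le2m}\mathsf d(\widehat\phi_D,\widehat\phi_{D'}),\qquad\widehat\phi(W)=\widehat\phi_{\widehat D}.\tag{3}$$

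To decide whether a window contains a profile, we use

$$\widehat s(W)=\min_{|D|\le m}\ \max_{D'\supset D,\ |D'|\le2m}s_{D'}(W).\tag{4}$$

## 4 Minimax rates

Put

$$e(\nu)=\sqrt{\frac{1+\Theta(\nu)}n}+\bar\varepsilon\sqrt{1+\theta^*(\nu)}.$$

The following proposition describes the almost null vectors of $\widehat L_D(\mu)$ for all small deletion sets at once.

**Proposition 4.1.** *Assume **A1** and let $0<\delta<1$. There are $c,C>0$, depending only on $k,K,\delta$, with the following property. Let $\nu\ne0$ satisfy $e(\nu)\le c$ and $r(\nu)\le cn$. With probability at least $1-\delta$, the operators computed from the uncontaminated data satisfy the statements below for all $|D|\le2m$, all $\mu$ with $|\mu-\nu|\le g(\nu)/26$ and all unit $\psi\in\mathcal K$. Here $y=\|\widehat L_D(\mu)\psi\|$.*

*a) If $\nu$ is not a profile, then $y\ge g(\nu)/26$.*

*b) If $\nu=\lambda_j$ and $\Pi=\phi_j\phi_j^{\mathrm T}\otimes I$, then*

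$$\|\psi-\Pi\psi\|\le\frac{26\,y}{g_j}+Ce(\nu),\qquad|\mu-\nu|\le28\,y+C|\nu|\eta,\qquad s_D(\{\nu\})\le C|\nu|\eta.$$

**Theorem 4.1.** *Assume **A1** and let $0<\delta<1$. There are $c,C>0$, depending only on $k,K,\delta$, such that, for each $j$ with $r_j\le cn$, the following holds with probability at least $1-\delta$. For every contamination and every window with $\lambda_j\in W\subset\{\mu:|\mu-\lambda_j|\le g_j/26\}$,*

$$\mathsf d(\widehat\phi(W),\phi_j)\le C\left(\sqrt{\frac{1+\Theta_j}n}+\bar\varepsilon\sqrt{1+\theta_j^*}\right).$$

For a fixed array of profiles, let $\mathcal P$ be the set of laws of the observed data as the basis, the distributions satisfying **A1** and the (possibly randomized) adversary vary.

**Theorem 4.2.** *Assume **A2** and let $K\ge16$. There is $c>0$, depending only on $k$ and $\kappa$, such that for every $j$ and every estimator $\widetilde\phi$, even one that uses all the profiles,*

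$$\sup_{P\in\mathcal P}P\Big(\mathsf d(\widetilde\phi,\phi_j)\ge c\min\Big\{1,\sqrt{\Theta_j/n}+\bar\varepsilon\sqrt{\theta_j^*}\Big\}\Big)\ge\frac17.$$

Define the minimax error $\mathcal R_j$ as the infimum of those $x$ for which some estimator satisfies $\sup_{P\in\mathcal P}P(\mathsf d(\widetilde\phi,\phi_j)>x)\le1/10$. The two theorems immediately give our main conclusion.

**Corollary 4.1.** *Assume **A2**, $K\ge16$, $\theta_j^*\ge1/\kappa$ and $r_j\le cn$, where $c$ is the constant of Theorem 4.1 for $\delta=1/10$. Then, up to factors depending only on $k,K,\kappa$,*

$$\mathcal R_j\asymp\min\Big\{1,\ \sqrt{\Theta_j/n}+\bar\varepsilon\sqrt{\theta_j^*}\Big\}.$$

**Remark 4.1.** The condition on $\theta_j^*$ excludes very large gaps, not small ones. Since $\theta_{j,l}\ge|\lambda_j||\lambda_l|/(|\lambda_j|^2+|\lambda_l|^2)$, it holds for a suitable $\kappa$ whenever some other $|\lambda_l|$ is within a bounded factor of $|\lambda_j|$. This covers polynomial and exponential decay.

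**Remark 4.2.** When $\varepsilon=0$, no search over $D$ is needed. The smallest singular value of $\widehat L_\emptyset(\mu)$ is 1-Lipschitz in $\mu$. By Proposition 4.1, it may therefore be minimized over a grid of mesh $|\lambda_j|/\sqrt n$, at the cost of $O(n^{k/2})$ singular value decompositions.

## 5 How many directions can be estimated

We now take $\mathcal H$ infinite-dimensional and

$$\lambda_l=l^{-a}u_l,\qquad u_l\in[1,2]^k,\qquad a>1,\tag{5}$$

so that **A2** holds with $\kappa=2\sqrt k$. Let $\chi_1(j)=j^2$, $\chi_2(j)=j\log j$ and $\chi_k(j)=j$ for $k\ge3$. Below, $a$, $k$ and $K\ge16$ are fixed, while $\varepsilon$ may depend on $n$.

**Theorem 5.1.** *Assume (5).*

*a) Let the $u_l$ be independent and uniform on $[1,2]^k$, and let $j=j_n\to\infty$. Then the ratio of $\mathcal R_j$ to*

$$\min\Big\{1,\ \sqrt{\chi_k(j)/n}+\bar\varepsilon\,j^{1/k}\Big\}$$

*is bounded in probability, and so is its reciprocal.*

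*b) With the same $u_l$, let $J=J_n\to\infty$ satisfy $\chi_k(J)/n\to0$ and $\bar\varepsilon J^{1/k}\to0$. There is a finite orthonormal system $\widehat{\mathcal B}$, computed without knowledge of the $u_l$, such that*

$$\mathbb E\Big[\frac1J\sum_{j\le J}\min_{\beta\in\widehat{\mathcal B}}\mathsf d^2(\beta,\phi_j)\Big]\longrightarrow0,$$

*uniformly over bases, distributions satisfying **A1** and adversaries. The expectation includes the $u_l$.*

*c) Suppose instead that $\lambda_{i,1}\ge\lambda_{i,2}\ge\cdots$ for every $i$. For every $J$, at least half of the indices $J<j\le2J$ satisfy $\mathcal R_j\ge c\min\{1,j(n^{-1/2}+\bar\varepsilon)\}$, where $c>0$ depends only on $a$ and $k$.*

By a), for independent uniform factors, $\mathcal R_j\to0$ in probability if and only if $j$ is of smaller order than both entries in the corresponding column of Table 1.

| | $k=1$ | $k=2$ | $k\ge3$ |
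|---|---|---|---|
| Limit set by sampling | $\sqrt n$ | $n/\log n$ | $n$ |
| Limit set by outliers | $\bar\varepsilon^{-1}$ | $\bar\varepsilon^{-2}$ | $\bar\varepsilon^{-k}$ |

Table 1: Order of the last estimable direction under (5) with independent uniform factors.

The sampling limit stops improving at three populations, whereas the outlier limit improves with each new one. Part c) shows that under the common ordering used by Boente *et al.* (2010) and Bali and Boente (2017), at least half of the directions gain nothing in rate over the case $k=1$.

## 6 Concluding Remarks

Under the assumptions of Corollary 4.1, the difficulty of a common direction is determined by the numbers $\theta_{j,l}$. Their sum governs the sampling error and their maximum governs the effect of outliers. In particular, when the sampling term is small, the contamination level at which a fixed small accuracy becomes unattainable satisfies $\varepsilon\log(1/\varepsilon)\asymp(\theta_j^*)^{-1/2}$.

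Several questions are not settled here. We do not treat heavy-tailed elliptical laws, which the consistency theory of Bali and Boente (2017) allows. The factor $\log(1/\varepsilon)$ is necessary over the sub-Gaussian class, but we do not claim that it is necessary for exactly Gaussian populations. We also do not know whether the search in (3) can be replaced by a polynomial-time procedure.

## A Appendix A: Preliminary results

In this appendix the data are uncontaminated and the assumptions of Proposition 4.1 hold. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms, and $|T|=(T^*T)^{1/2}$. The symbol $\lesssim$ hides factors depending only on $k,K,\delta$. The constant $c$ of the proposition is chosen last. An operator on $\mathcal H$ is identified with its tensor product with an identity matrix.

By rescaling, assume $|\nu|=1$, and drop the argument $\nu$. Put $\Delta=1+\Theta+r$. If $g<1/2$, the nearest profile different from $\nu$ has norm at least $1/2$. Hence, in all cases,

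$$g^{-2}\le4+2\theta^*\le4\Delta.\tag{A.1}$$

Thus $\Delta/n$ and $\bar\varepsilon/g$ can be made as small as needed by decreasing $c$.

Let $\Pi$ be as in Proposition 4.1 if $\nu$ is a profile, and $\Pi=0$ otherwise. Define

$$A\phi_l=(1+|\lambda_l|)^{-1/2}\phi_l,\qquad S\phi_l=|\lambda_l|^{1/2}A\phi_l.$$

Enumerate all observations as $X_1,\dots,X_N$, with multipliers $\zeta_t$, and let $\gamma_{(t)}$ be the matrix attached to the population of $X_t$. The element $Y_t=AX_t$ has covariance $\Sigma_t\preceq S^2\preceq I$. We also regard $Y_t$ as the map $v\mapsto Y_t\otimes v$ from $\mathbb C^q$ to $\mathcal K$, and write $Y_D$ for the row of the maps $Y_t$, $t\in D$. Put

$$E_t=n^{-1}\Sigma_t\otimes\gamma_{(t)},\qquad L_0=A(L(\nu)+g\Pi)A,\qquad L_t=L_{t-1}-E_t+n^{-1}\zeta_tY_t\gamma_{(t)}Y_t^{\mathrm T}.$$

Then $L_N=A(\widehat L_\emptyset(\nu)+g\Pi)A$. Write $R_t=L_t^{-1}$ when it exists, and let $\mathcal F_t$ be generated by $(Y_s,\zeta_s)_{s\le t}$. We will often use that $L_t^{\mathrm T}=L_t$, where the transpose involves no conjugation, and that $E_t=n^{-1}SE_t^0S$ with $\|E_t^0\|\le1$.

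On $\phi_l\otimes\mathbb C^q$, the operator $L_0$ is an orthogonal matrix multiplied by $\max\{|\lambda_l-\nu|,g\}/(1+|\lambda_l|)$, a number in $[g/3,1]$. Separating the terms with $|\lambda_l|>2$ and using (A.1), we obtain

$$\|R_0\|\le3/g,\qquad\|S\|_2^2\le\|R_0S\|_2^2\lesssim\Delta,\qquad\|AR_0S\|_2^2\lesssim1+\Theta.\tag{A.2}$$

We use the Woodbury identity in the following form. Let $F$ be invertible, $Q=Z^{\mathrm T}F^{-1}Z$, $\|Q\|\le n/4$ and $\|\Xi\|\le2/n$. Then

$$(F+Z\Xi Z^{\mathrm T})^{-1}=F^{-1}-F^{-1}ZMZ^{\mathrm T}F^{-1},\qquad M=\sum_{p\ge0}\Xi(-Q\Xi)^p,\qquad\|M\|\le\frac4n.\tag{A.3}$$

**Lemma A.1.** *Let $T$ be a fixed bounded operator on $\mathcal K$ and let $\tau\ge|D|\ge1$. With probability at least $1-2e^{-\tau}$,*

$$\|TY_D\|^2\lesssim\|TS\|_2^2+\tau\|TS\|^2,\qquad\|TY_D\|_2^2\lesssim\tau\|TS\|_2^2.$$

*In particular, $\mathbb E\|TY_t\|_2^4\lesssim\|TS\|_2^4$. The constants depend only on $k,K$, and the same holds with $2q$ in place of $q$.*

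**Proof.** The inequality of Hsu *et al.* (2012) implies the following. If $\mathbb Ee^{\langle v,\xi\rangle}\le e^{K|v|^2/2}$ for all $v$ and $B$ is a real linear map, then

$$P\big(\|B\xi\|^2>K(2\|B\|_2^2+3\tau\|B\|^2)\big)\le e^{-\tau}.$$

By truncation, this extends to Hilbert–Schmidt maps of infinitely many coordinates. Take for $\xi$ the standardized scores of the observations in $D$.

For a unit $v\in\mathbb C^{q|D|}$, the map $\xi\mapsto TY_Dv$ has Hilbert–Schmidt norm at most $\|TS\|_2$ and operator norm at most $\|TS\|$. A union bound over a $1/2$-net with at most $5^{2q|D|}$ points gives the first bound. The map $\xi\mapsto TY_D$ has squared norms at most $|D|\|TS\|_2^2$ and $q\|TS\|^2$, which gives the second. □

The next lemma shows that the resolvent remains of size $1/g$ along the whole sequence.

**Lemma A.2.** *There are decreasing events $\mathcal E_t\in\mathcal F_t$ with $P(\mathcal E_N)\ge1-\delta/4$, and events $\mathcal G_t\supset\mathcal E_t$ determined by $\mathcal F_{t-1}$ and $Y_t$, such that:*

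*a) On $\mathcal E_t$, we have $\|R_t\|\le12/g$ and $\|R_tS\|_2^2\lesssim\Delta$.*

*b) On $\mathcal E_{t-1}$, we have $P(\mathcal G_t^c\mid\mathcal F_{t-1})\le n^{-2}$. On $\mathcal E_{t-1}\cap\mathcal G_t$, we have $\|Y_t^{\mathrm T}(L_{t-1}-E_t)^{-1}Y_t\|\le n/4$.*

**Proof.** For an operator $L$ on $\mathcal K$, let

$$H=H(L)=\begin{pmatrix}0&L^*\\L&0\end{pmatrix}.$$

Its spectrum is symmetric about zero, at distance $s(L)=1/\|L^{-1}\|$ from it. For $0\le x<s(L)$, the resolvent $G=(H-x)^{-1}$ is the sum of the block diagonal operator $G_d=x(H^2-x^2)^{-1}\succeq0$ and the block off-diagonal operator $H(H^2-x^2)^{-1}$. Hence

$$\Psi(L,x):=\operatorname{tr}(SGS)=\operatorname{tr}(SG_dS)\ge x\|L^{-1}S\|_2^2,\qquad\partial_x\Psi(L,x)=\|GS\|_2^2.$$

For $0<x\le1/6$ and $|h|>x$,

$$\frac1{|h-x|}\le\frac{|h|+x}{h^2-x^2}\le\min\Big\{\frac1{2x}+\frac{2x}{h^2-x^2},\ 1+\frac2{h^2-x^2}\Big\}.$$

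It follows that

$$\|S|G|S\|\le\frac1{2x}+2\Psi(L,x),\qquad\operatorname{tr}(S|G|S)\le2\|S\|_2^2+\frac2x\Psi(L,x).\tag{A.4}$$

Let $x_0=g/6$ and

$$V_t=\min\{\Psi(L_t,x)+n(x_0-x):\ 0\le x\le x_0,\ x<s(L_t)\},$$

with $V_t=\infty$ if $L_t$ is singular. The minimum is attained. Indeed, $L_t$ is a compact perturbation of the unitary operator $-I\otimes\gamma(\nu)$, so if $s(L_t)\le x_0$, then $s(L_t)$ is an eigenvalue of $H(L_t)$. Since $S$ is injective, $\Psi$ diverges there.

Let $c_0\le1/2$ be a small constant depending on $k,K$. If $V_t\le c_0nx_0$, the minimizer satisfies $x\ge x_0/2$ and $\partial_x\Psi\le n$. Therefore

$$\|GS\|_2^2\le n,\qquad\|R_t\|\le12/g,\qquad\|R_tS\|_2^2\le2V_t/x_0.\tag{A.5}$$

Now condition on $\mathcal F_{t-1}$ and suppose that $V=V_{t-1}\le c_0nx_0$. Keep the minimizer $x$ for $V_{t-1}$ fixed. Let $(G,\Psi)$, $(G',\Psi')$ and $(G'',\Psi'')$ correspond, at this $x$, to $L_{t-1}$, $L'=L_{t-1}-E_t$ and $L_t$.

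(i) *Subtracting $E_t$.* Put $\mathbf E=H(E_t)$. Since $\|SGS\|\le\sqrt n$, the operator $H(L_{t-1})-u\mathbf E-x$ is invertible for $0\le u\le1$. So the continuous function $s(L_{t-1}-uE_t)$ never equals $x$, and $x<s(L')$. From $G'-G=G'\mathbf EG$ we get

$$\|G'S\|_2\le2\sqrt n,\qquad\Psi'-\Psi=\operatorname{tr}(SG'\mathbf EGS),\qquad\Psi'\le V+2.$$

(ii) *The event $\mathcal G_t$.* Let $Z=\operatorname{diag}(Y_t,Y_t)$ and

$$\mathcal G_t=\big\{\||G'|^{1/2}Z\|^2\le n/8\big\}.$$

By (A.4), $\operatorname{tr}(S|G'|S)/n$ is small when $c_0$ and $c$ are. Also $\|S|G'|S\|\le2\sqrt n$. Lemma A.1, with $\tau$ a small multiple of $\sqrt n$, gives $P(\mathcal G_t^c\mid\mathcal F_{t-1})\le n^{-2}$. Since $|H(L')^{-1}|\preceq2|G'|$, the second assertion in b) holds on $\mathcal G_t$.

(iii) *Adding the observation.* We have $H(L_t)=H(L')+Z\Xi Z^{\mathrm T}$, where $\Xi=H(\zeta_t\gamma_{(t)}/n)$. On $\mathcal G_t$, the matrix $Q=Z^{\mathrm T}G'Z$ has norm at most $n/8$. Thus (A.3) applies to $u\Xi$ for all $0\le u\le1$. As in (i), $x<s(L_t)$, and

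$$G''=G'-G'ZMZ^{\mathrm T}G'.$$

Split $Q=Q_d+Q_o$ into its block diagonal and off-diagonal parts, and note that $\|Q_o\|\le\|Q\|$. Let $M_o=\sum_{p\ge0}\Xi(-Q_o\Xi)^p$. Then

$$M-M_o=-MQ_dM_o,\qquad\|M-M_o\|\le16\|Q_d\|/n^2.$$

The two nonzero blocks of $\Xi(Q_o\Xi)^p$ are $\zeta_t^{p+1}$ and $\bar\zeta_t^{\,p+1}$ times matrices not involving $\zeta_t$. By (2), the average of $M_o$ over $\zeta_t$ is therefore $\mathbb E\Xi$. Moreover, $\mathbb E[Z(\mathbb E\Xi)Z^{\mathrm T}]=\mathbf E$.

By Lemma A.1, the conditional $L^2$ norms of $\|SG'Z\|_2^2$ and $\|Q_d\|$ are $O(n)$ and $O(\Psi')$. The Cauchy–Schwarz inequality, applied to $M-M_o$ and to the event $\mathcal G_t^c$, gives

$$\mathbb E[(\Psi''-\Psi')1_{\mathcal G_t}\mid\mathcal F_{t-1}]=-\operatorname{tr}(SG'\mathbf EG'S)+O\Big(\frac{1+\Psi'}n\Big).$$

The leading term nearly cancels $\Psi'-\Psi$. Their sum is $-\operatorname{tr}(SG'\mathbf EG'\mathbf EGS)$, whose modulus is at most $2\|SG'S\|/n$. Using (A.4), and taking $x$ as a candidate in the definition of $V_t$, we conclude that

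$$\mathbb E[(V_t+x_0^{-1})1_{\mathcal G_t}\mid\mathcal F_{t-1}]\le(1+C_1/n)(V_{t-1}+x_0^{-1}),\tag{A.6}$$

where $C_1$ depends only on $k,K$.

(iv) *Conclusion.* Let $v=C_2x_0\Delta$, with $C_2$ large. For $c$ small, $v\le c_0nx_0$. Let $\mathcal E_t$ be the event that $\mathcal G_1,\dots,\mathcal G_t$ occur and $V_0,\dots,V_t\le v$. By (A.6),

$$(1+C_1/n)^{-t}(V_t+x_0^{-1})1_{\mathcal E_{t-1}\cap\mathcal G_t}$$

is a nonnegative supermartingale. Since $x_0\le s(L_0)/2$, its initial value is at most $\Psi(L_0,x_0)+x_0^{-1}=O(x_0\Delta)$, by (A.1) and (A.2). The maximal inequality gives $P(\mathcal E_N^c)\le O(1/C_2)+Nn^{-2}$, which is at most $\delta/4$ for $C_2$ large and $c$ small. Finally, a) follows from (A.5). □

From now on we use the norm

$$\mathsf N(R)=\max\big\{g\|R\|,\ \Delta^{-1/2}\|RS\|_2,\ (1+\Theta)^{-1/2}\|ARS\|_2\big\}.$$

**Lemma A.3.** *With probability at least $1-\delta/2$, all $R_t$ exist, $\max_t\mathsf N(R_t)\le C_3$ for a constant $C_3=C_3(k,K,\delta)$, $\|R_N\|\le12/g$, and*

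$$g\|A(R_N-R_0)\Pi\|\lesssim\sqrt{(1+\Theta)/n},\qquad g^2\|\Pi(R_N-R_0)\Pi\|\lesssim n^{-1/2}.$$

**Proof.** Put $b_A=\|AR_0S\|_2$, $b_S=\sqrt\Delta$ and $b_\Pi=1/g$. Let $\mathcal E_t'$ be the part of $\mathcal E_t$ on which $\|AR_sS\|_2\le2b_A$ for all $s\le t$. On $\mathcal E_{t-1}'$, write $R=R_{t-1}$ and $R'=(L_{t-1}-E_t)^{-1}$. Then

$$R'-R=RE_tR'=R'E_tR,\qquad\|R'\|\le24/g\le\sqrt n,$$

and $\|BRS\|_2+\|BR'S\|_2\lesssim b_B$ for $B\in\{A,S,\Pi\}$. Define

$$U_t=1_{\mathcal E_{t-1}'}\big(R'-R+1_{\mathcal G_t}(R_t-R')\big),$$

so that $R_t=R_0+\sum_{s\le t}U_s$ on $\mathcal E_{t-1}'\cap\mathcal G_t$.

On this event, (A.3) gives $R_t-R'=-R'Y_tMY_t^{\mathrm T}R'$. By (2), the average of $M$ over $\zeta_t$ is exactly $\gamma_{(t)}/n$. Consequently, on $\mathcal E_{t-1}'$,

$$\mathbb E[U_t\mid\mathcal F_{t-1}]=-R'E_tR'E_tR+n^{-1}\mathbb E[R'Y_t\gamma_{(t)}Y_t^{\mathrm T}R'1_{\mathcal G_t^c}\mid\mathcal F_{t-1}].$$

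For $B,B'\in\{A,S,\Pi\}$, Lemmas A.1 and A.2 b), together with $R^{\mathrm T}=R$ and $R'^{\mathrm T}=R'$, now give

$$\|\mathbb E[BU_tB'\mid\mathcal F_{t-1}]\|_2\lesssim\frac{b_Bb_{B'}}{n^{3/2}},\qquad\mathbb E[\|BU_tB'\|_2^2\mid\mathcal F_{t-1}]\lesssim\frac{b_B^2b_{B'}^2}{n^2}.$$

Summing the drifts and applying Doob's inequality to the martingale part, we obtain

$$\mathbb E\max_{t\le N}\Big\|\sum_{s\le t}BU_sB'\Big\|_2^2\lesssim\frac{b_B^2b_{B'}^2}n.$$

The choice $(B,B')=(A,S)$ shows that $P(\mathcal E_N\setminus\mathcal E_N')\lesssim\Delta/n$. The choices $(A,\Pi)$ and $(\Pi,\Pi)$, Markov's inequality and (A.2) complete the proof. □

The last lemma extends these bounds to all deletion sets.

**Lemma A.4.** *With probability at least $1-\delta$, for every $|D|\le2m$ the operator $\widehat R_D=(\widehat L_D(\nu)+g\Pi)^{-1}$ exists and*

$$\|\widehat R_D\|\le13/g,\qquad\|g\widehat R_D\Pi-\Pi\|\lesssim e,\qquad\|g\Pi\widehat R_D\Pi-\Pi\|\lesssim\eta/g.$$

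**Proof.** For $D\subset\{1,\dots,t\}$, let

$$T_D=n^{-1}\sum_{s\in D}\zeta_sY_s\gamma_{(s)}Y_s^{\mathrm T},\qquad L_{t,D}=L_t-T_D,\qquad R_{t,D}=L_{t,D}^{-1}.$$

The operator $L_{t,D}$ is independent of $Y_D$. Also $\widehat R_D=AR_{N,D}A$, $A\Pi=\Pi/\sqrt2$ and $gAR_0A\Pi=\Pi$. If $m=0$, the result follows from Lemma A.3.

Otherwise $\varepsilon\ge1/n$. The number of pairs $(t,D)$ with $|D|\le2m$ then has logarithm $O(n\bar\varepsilon)$. Let $\tau\ge2m$ be a sufficiently large multiple of $n\bar\varepsilon$.

(i) *Inserting independent observations.* Let $F=F^{\mathrm T}$ be independent of $Y_D$, with $|D|\le2m$, and suppose that $R=F^{-1}$ satisfies $\mathsf N(R)\le C_3+3$. Note that

$$\operatorname{tr}(S|R|S)\le\|S\|_2\|RS\|_2\lesssim\Delta,$$

and likewise for $R^*=\bar R$. By Lemma A.1, outside an event of conditional probability $O(e^{-\tau})$,

$$\|Y_D^{\mathrm T}RY_D\|\le\||R^*|^{1/2}Y_D\|\,\||R|^{1/2}Y_D\|\lesssim\Delta+\tau/g,$$

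$$\|RY_D\|\lesssim\sqrt\Delta+\frac{\sqrt\tau}g,\qquad\|ARY_D\|\lesssim\sqrt{1+\Theta}+\frac{\sqrt\tau}g,\qquad\|\Pi RY_D\|\lesssim\frac{\sqrt\tau}g,$$

and $\|BRY_D\|_2\lesssim\sqrt\tau\,\|BRS\|_2$ for $B\in\{I,A\}$.

For $c$ small, the first bound is below $n/4$. Hence (A.3) applies, and $R^+=(F+T_D)^{-1}$ satisfies $R^+-R=-RY_DM(RY_D)^{\mathrm T}$. The other bounds give

$$\mathsf N(R^+-R)\lesssim\frac{g\Delta+\sqrt{\tau\Delta}+\tau/g}n\lesssim\frac\Delta n+\frac{\bar\varepsilon}g.$$

They also control the blocks involving $\Pi$. For $c$ small, we obtain

$$\mathsf N(R^+-R)\le1,\qquad g\|A(R^+-R)\Pi\|\lesssim e,\qquad g^2\|\Pi(R^+-R)\Pi\|\lesssim\bar\varepsilon.\tag{A.7}$$

(ii) *Induction on $t$.* For every pair $(t,D)$, apply (i) to the insertion of $D$ into $L_{t,D}$. If $t\notin D$, apply it also to the insertion of $\{t\}$ into $L_{t-1,D}-E_t$. By the choice of $\tau$, with probability at least $1-\delta/2$, every one of these insertions whose starting operator satisfies $\mathsf N(R)\le C_3+3$ obeys (A.7). Intersect this event with that of Lemma A.3.

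We claim that $\mathsf N(R_{t,D})\le C_3+1$ for all $(t,D)$. This is true for $t=0$. The operator $L_{t,D}$ arises from $L_{t-1,D\setminus\{t\}}$ by subtracting $E_t$ and, if $t\notin D$, inserting observation $t$. The first operation changes the inverse by $O(1/(gn))\le1$ in the norm $\mathsf N$, and the second by at most $1$. So $R_{t,D}$ exists and $\mathsf N(R_{t,D})\le C_3+3$.

We may therefore insert $D$, which produces $L_t$. By (A.7),

$$\mathsf N(R_{t,D})\le\mathsf N(R_t)+1\le C_3+1.$$

This proves the claim. At $t=N$, (A.7) compares $R_{N,D}$ with $R_N$, and Lemma A.3 gives the three stated bounds. □

## B Appendix B: Proofs

**Proof of Proposition 4.1.** Take $|\nu|=1$ and work on the event of Lemma A.4. Write $\widehat R=\widehat R_D$, $h=|\mu-\nu|$ and $p=\|\psi-\Pi\psi\|$. We have

$$\psi=\widehat R\big(\widehat L_D(\mu)\psi+(I\otimes\gamma(\mu-\nu))\psi+g\Pi\psi\big).\tag{B.1}$$

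If $\Pi=0$, this gives $1\le13(y+h)/g\le13y/g+1/2$, which is a).

Suppose now that $\nu=\lambda_j$. The operator $I\otimes\gamma(\mu-\nu)$ commutes with $\Pi$ and is $h$ times an isometry. By Lemma A.4 and transposition, $(I-\Pi)\widehat R\Pi$ and $\Pi\widehat R(I-\Pi)$ have norm $O(e/g)$. Applying $I-\Pi$ to (B.1) gives

$$p\le13y/g+p/2+O(e),$$

which is the first inequality in b). Applying $g\Pi$ instead gives

$$h\|\Pi\psi\|\le13y+O(eh+\eta).$$

The first inequality also yields $hp\le y+O(eh)$. Adding the two, we get $h\le14y+O(eh+\eta)$. For $c$ small, this is the second inequality.

Finally, take a unit $\psi_0$ in the range of $\Pi$ and put $\psi_1=g\widehat R\psi_0$. Then $\|\psi_1\|\ge1/2$, and $\widehat L_D(\nu)\psi_1=g(\psi_0-\Pi\psi_1)$ has norm $O(\eta)$. □

**Proof of Theorem 4.1.** Since $\mathsf d\le1$, we may assume that $e=e(\lambda_j)$ is small enough for Proposition 4.1 to apply.

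Consider first the uncontaminated data and any $|D|\le2m$. As $\lambda_j\in W$, we have $s_D(W)\lesssim|\lambda_j|\eta$. By (A.1), $|\lambda_j|\eta/g_j\lesssim e$. So $p=\|\psi_D-\Pi\psi_D\|\lesssim e$.

Let $\widehat\Pi=\widehat\phi_D\widehat\phi_D^{\mathrm T}\otimes I$. The definition of $\widehat\phi_D$ gives $\|\psi_D-\widehat\Pi\psi_D\|\le p$. Hence

$$(1-p)\,\mathsf d(\widehat\phi_D,\phi_j)\le\|(I-\widehat\Pi)\Pi\psi_D\|\le2p,$$

so $\mathsf d(\widehat\phi_D,\phi_j)\le3p$. Thus all raw estimators computed from uncontaminated data lie within some $\rho\lesssim e$ of $\phi_j$.

Let $D_0$ be the set of replaced observations. For $D\supset D_0$, the raw estimator is unaffected by the contamination. The criterion in (3) is therefore at most $2\rho$ at $D_0$, and hence at $\widehat D$. Taking $D'=\widehat D\cup D_0$, we obtain

$$\mathsf d(\widehat\phi_{\widehat D},\phi_j)\le\mathsf d(\widehat\phi_{\widehat D},\widehat\phi_{D'})+\mathsf d(\widehat\phi_{D'},\phi_j)\le3\rho.\qquad\square$$

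**Proof of Theorem 4.2.** It suffices to treat the two terms separately. Fix a reference basis $\{f_l\}$.

(i) *The sampling term.* We use Gaussian data and no contamination. Choose finitely many indices $l\ne j$ such that the sum $\Theta'$ of their $\theta_{j,l}$ is at least $\Theta_j/3$ and their norms $|\lambda_l|$ all lie on the same side of $|\lambda_j|$. Relabel $j$ as $0$ and these indices as $1,\dots,p$, with $\theta_{0,1}\ge\dots\ge\theta_{0,p}$. In the identity

$$\frac1{\theta_{l,s}}=\Big(\frac{|\lambda_l|}{|\lambda_s|}+\frac{|\lambda_s|}{|\lambda_l|}-2\Big)+\Big|\frac{\lambda_l}{|\lambda_l|}-\frac{\lambda_s}{|\lambda_s|}\Big|^2,$$

the first term is at most the larger of the corresponding terms for $(0,l)$ and $(0,s)$. The triangle inequality for the second term then gives

$$\frac1{\theta_{l,s}}\le\frac2{\theta_{0,l}}+\frac2{\theta_{0,s}}\le\frac4{\theta_{0,l}},\qquad1\le s<l.\tag{B.2}$$

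Let $O_l(h)$ be the rotation by $h$ in the plane of $f_0$ and $f_l$, and put $h_l^2=\theta_{0,l}/(16\kappa^2\max\{n,\Theta'\})$. For $\omega\in\{-1,1\}^p$, take as eigenfunctions the images of the reference basis under

$$O_\omega=O_p(\omega_ph_p)\cdots O_1(\omega_1h_1).$$

If only the $l$-th angle varies, then $O^{-1}\dot O=f_lw^{\mathrm T}-wf_l^{\mathrm T}$, where $w$ is a unit vector in the span of $f_0,\dots,f_{l-1}$. The Gaussian scores for different coordinate planes are uncorrelated. So the Fisher information along this path is

$$\sum_{s<l}w_s^2I_{l,s}\le4\kappa^2n/\theta_{0,l},$$

by (1) and (B.2). Total variation is at most half the integral of the square root of the information. Hence laws whose indices $\omega$ differ in one coordinate are within distance $1/2$.

The target $v_\omega=O_\omega f_0$ has $l$-th coordinate $\omega_lb_l$, where $b_l=\sin h_l\prod_{s<l}\cos h_s\in[h_l/2,h_l]$. Let $\omega$ be uniform, let $\widehat\omega$ minimize $\mathsf d(\widetilde\phi,v_{\widehat\omega})$, and put

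$$Z=\sum_lb_l^21\{\widehat\omega_l\ne\omega_l\},\qquad b^2=\sum_lb_l^2\le\frac1{16}.$$

Each sign is misidentified with probability at least $1/4$. So $\mathbb EZ\ge b^2/4$, and $Z\le b^2$ implies $P(Z\ge b^2/8)\ge1/7$. Moreover,

$$4\,\mathsf d^2(\widetilde\phi,v_\omega)\ge\mathsf d^2(v_{\widehat\omega},v_\omega)=1-(1-2Z)^2\ge2Z.$$

Since $b^2\ge\min\{1,\Theta'/n\}/(64\kappa^2)$, this gives the first term.

(ii) *The contamination term.* Let $\varepsilon>0$ and choose $l$ with $\theta_{j,l}=\theta_j^*$. Put $\pi_0=\varepsilon/(4k)$ and $z=\pi_0\log(1/\pi_0)$, so that $\pi_0\le z\le1/4$. Consider the reference basis ($\omega=0$) and its rotation ($\omega=1$) in the plane of $f_j$ and $f_l$ by the angle $h$ with

$$\sin h=\min\big\{1,\ z\sqrt{\theta_j^*}/(2\kappa)\big\}.$$

In population $i$, divide the coordinates along $f_j$ and $f_l$ by $\lambda_{i,j}^{1/2}$ and $\lambda_{i,l}^{1/2}$. Their required covariance is $B_i^0=I$ under $\omega=0$. Under $\omega=1$ it is a matrix $B_i^1$ with determinant one and trace

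$$2+\sin^2h\,\frac{(\lambda_{i,j}-\lambda_{i,l})^2}{\lambda_{i,j}\lambda_{i,l}}\le2+\frac{z^2}4.$$

Hence $\|B_i^1-I\|\le z$. The matrices $C_i^\omega=(B_i^\omega-(1-z)I)/\pi_0$ thus satisfy $0\preceq C_i^\omega\preceq2\log(1/\pi_0)I$.

We generate the standardized pair $\xi$ as a mixture. With probability $1-\pi_0$, it is $N(0,\frac{1-z}{1-\pi_0}I)$. Otherwise it is $(C_i^\omega)^{1/2}$ times a vector of two independent random signs. All remaining coordinates are independent Gaussians with the required variances.

The vector $\xi$ is symmetric, has covariance $B_i^\omega$, and satisfies $\mathbb Ee^{|\xi|^2/4}\le2+1=3$. Therefore

$$\mathbb Ee^{\langle v,\xi\rangle}\le1+\sum_{s\ge1}\frac{3\cdot4^ss!}{(2s)!}|v|^{2s}\le e^{6|v|^2}\le e^{8\langle v,B_i^\omega v\rangle},$$

so **A1** holds with $K=16$.

The two data sets can be coupled so that they differ only at observations from the second mixture component. The expected number of these is $\varepsilon n/4$. With probability at least $3/4$, the adversary can therefore turn one data set into the other. The observed laws are then within total variation $1/4$. Under one of them, $\mathsf d(\widetilde\phi,\phi_j)\ge(\sin h)/2$ with probability at least $3/8$. Since $z\ge\bar\varepsilon/(4k)$, the proof is complete. □

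**Proof of Theorem 5.1.** We first show that, for uniform $u_l$ and $J\to\infty$,

$$\theta^*(\nu)=O_P(J^{2/k}),\qquad\Theta(\nu)=O_P(\chi_k(J)),\qquad r(\nu)=O(J),\tag{B.3}$$

uniformly over deterministic $\nu$ with $|\nu|\asymp J^{-a}$. Conditioning on $u_l$, the same bounds then hold for $\nu=\lambda_l$ with $l\asymp J$.

The bound on $r$ is clear. For $l\notin[J/C,CJ]$ with $C$ large, we have $\theta(\nu,\lambda_l)\le4\min\{|\lambda_l|/|\nu|,|\nu|/|\lambda_l|\}$. These terms are bounded and sum to $O(J)$.

For the other indices, $\theta(\nu,\lambda_l)\asymp\rho_l^{-2}$, where $\rho_l=J^a|\lambda_l-\nu|$ satisfies $P(\rho_l\le x)=O(x^k)$. With probability $1-O(b^k)$, all these $\rho_l$ exceed $bJ^{-1/k}$. For fixed $b$,

$$\mathbb E\big[\rho_l^{-2}1\{\rho_l>bJ^{-1/k}\}\big]\le\int_0^{J^{2/k}/b^2}\min\{1,Cy^{-k/2}\}\,dy=O(\chi_k(J)/J).$$

This proves (B.3).

a) The upper bound follows from (B.3) and Theorem 4.1. If $r_j>cn$ it is trivial, because $\chi_k(j)/n$ is then bounded below.

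For the lower bound, condition on $u_j$, and suppose that it lies at distance at least $b$ from the boundary of the cube. This has probability $1-O(b)$. For some $c_b>0$ and all $j<l\le(1+c_b)j$, the independent variables $\rho_l=j^a|\lambda_l-\lambda_j|$ satisfy $P(\rho_l\le x)\ge c_bx^k$ for $x\le b/2$. Thus $\min_l\rho_l=O_P(j^{-1/k})$.

This gives the required lower bound on $\theta_j^*$, and also on $\Theta_j$ when $k=1$. For $k\ge3$, the indices $j<l\le2j$ contribute at least a constant times $j$ to $\Theta_j$. For $k=2$, the sum $\sum_l\min\{\rho_l^{-2},j\}$ has mean at least a constant times $j\log j$ and variance at most $j$ times its mean, so Chebyshev's inequality applies. Theorem 4.2 now gives a).

b) Fix $0<w<1/2$ and a small $b>0$, and put $h=bJ^{-a-1/k}$. Consider the cubes $W$ of the grid $h\mathbb Z^k$ that meet $[J^{-a},2(wJ)^{-a}]^k$. There are at most $C_wJb^{-k}$ of them, and they cover all $\lambda_j$ with $wJ\le j\le J$.

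Accept $W$ if $\widehat s(W)\le bh$. Let $\widehat{\mathcal B}=\{\beta_W\}$ be an orthonormal system minimizing $\sum_W\|\beta_W-\widehat\phi(W)\|^2$ over the accepted cubes. It is obtained by polar decomposition. If no cube is accepted, take any single unit vector.

The choices $D=D_0$ and $D'=D\cup D_0$ in (4) show that $\widehat s(W)$ lies between the smallest and the largest of the uncontaminated values $s_D(W)$, $|D|\le2m$.

Let $h'=100\sqrt k\,h$. Call $W$ *exceptional* if two profiles lie within $100h'$ of its center, or if a profile lies outside $W$ but within $30bh$ of it. The density bounds used for (B.3) show that this has probability at most $C_w(b^{2k}+b^{k+1})$. So the expected number of exceptional cubes is at most $C_wbJ$. The same bound holds for the expected number of $j\in[wJ,J]$ whose cube is exceptional, since another profile must then lie within $101h'$ of $\lambda_j$.

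Fix $\delta>0$. Apply Proposition 4.1 at every center, and apply it together with Theorem 4.1 at every profile within $h'$ of a center. By (B.3), $e(\nu)\to0$ in probability and $r(\nu)/n\to0$ at these points. The expected number of points where a conclusion fails is therefore at most $C_{w,b}(\delta+o(1))J$. Each such point affects a bounded number of cubes. Also $|\nu|\eta=o(h)$, because $\eta J^{1/k}\to0$.

For large $n$, each unaffected cube that is not exceptional falls under one of three cases.

- No profile lies within $h'$ of its center. Proposition 4.1 a) gives $\widehat s(W)\ge h'/26$, and $W$ is rejected.
- A profile $\lambda_l\notin W$ lies within $h'$ of its center. Then $g_l\ge99h'$, so Proposition 4.1 b) gives $28\,\widehat s(W)\ge30bh-o(h)$, and $W$ is rejected.
- A profile $\lambda_l$ lies in $W$. Again $g_l\ge99h'$. Now $\widehat s(W)=o(h)$, so $W$ is accepted, and $\mathsf d(\widehat\phi(W),\phi_l)\le Ce(\lambda_l)=o_P(1)$.

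Assign $\pm\phi_l$ to the cubes of the third kind, and complete these to an orthonormal system indexed by all accepted cubes. Comparing $\widehat{\mathcal B}$ with this system gives

$$\mathbb E\sum_W\|\beta_W-\widehat\phi(W)\|^2\le\big(C_wb+C_{w,b}\delta+o(1)\big)J.$$

Since $\delta$ is arbitrary, the upper limit of the expectation in b) is at most $w+C_wb$, after enlarging $C_w$. All bounds are uniform over the stated class. Letting $b\to0$ and then $w\to0$, a diagonal choice of these two parameters proves b).

c) By the common ordering,

$$\sum_{J<j\le2J}|\lambda_j-\lambda_{j+1}|\le\sum_{i=1}^k\lambda_{i,J+1}\le2kJ^{-a}.$$

At least half of these indices therefore satisfy $|\lambda_j-\lambda_{j+1}|\le4kJ^{-a-1}$. For them, $\Theta_j\ge\theta_j^*\ge cJ^2$, and Theorem 4.2 applies. □
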